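# Integrality gaps for survivable network design with even requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cut LP relaxation of the Survivable Network Design Problem (SNDP), where each edge can be bought at most once. Every extreme point has an edge of value at least $\frac12$, and Nagarajan, Ravi and Singh showed that it has an edge of value 1 when all requirements are even. We prove that the integrality gap for even requirements is nevertheless 2, already in planar graphs. The best previous lower bound known to us is $\frac32$. Our examples are half-integral extreme points, with gap $2-O(2^{-k/2})$ for even requirements at most $k$, and $2-O(1/k)$ for requirements in $\{0,k\}$. Conversely, every half-integral solution for even requirements at most $k$ can be rounded in polynomial time within a factor $2-\Omega(2^{-k/2}/k)$. Thus the exponent $k/2$ is exact for half-integral solutions.

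*Keywords:* Survivable network design; Integrality gap; Extreme points; Half-integral solutions

## 1. Introduction

An instance of the Survivable Network Design Problem (SNDP) consists of an undirected multigraph $G=(V,E)$, non-negative edge costs $c$, and an integer requirement $r_{uv}\ge 0$ for each pair of vertices. A *Steiner network* is a subset of $E$ containing $r_{uv}$ edge-disjoint $u$–$v$ paths for every pair, and we seek one of least cost. No edge may be bought twice.

Jain [9] proved that every nonzero extreme point of the cut relaxation (LP) has an edge of value at least $\frac12$, and deduced that its integrality gap is at most 2. Nagarajan, Ravi and Singh [11, Theorem 2.1(B)] proved that $\frac12$ can be replaced by 1 when the requirements are even. This generalizes the existence of 1-edges in extreme points of the traveling salesman relaxation, due to Boyd and Pulleyblank [2].

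Does this stronger property come with a smaller integrality gap? The usual example with gap tending to 2 is a long cycle of $\frac12$-edges with requirement 1, and padding it with free parallel edges gives only odd requirements. In Section 2 we show that the answer is no.

**Theorem 1.1.** *For every even $k\ge2$, there is an SNDP instance on a simple planar graph with $3\cdot2^{k/2}-2$ vertices, with $r_{uv}\in\{2,4,\dots,k\}$ for all pairs, such that (LP) has a half-integral optimal extreme point and integrality gap at least $2-\frac43\cdot2^{-k/2}$.*

**Theorem 1.2.** *For every even $k\ge2$, there is an SNDP instance on a simple planar graph, with $r_{uv}\in\{0,k\}$ for all pairs, such that (LP) has a half-integral optimal extreme point and integrality gap at least $2-\frac4{3k}$.*

By Theorem 1.2, the gap is 2 even if all requirements must be multiples of a prescribed integer. In both constructions the 1-edges promised by [11] have cost zero, and fixing them leaves exactly the cycle example.

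To our knowledge, the best earlier lower bound for even requirements is $\frac32$. Cheriyan, Karloff, Khandekar and Könemann [4] proved it for tree augmentation, a special case of $r\equiv2$. Replicating the tree edges, as in Pritchard [14], extends it to every larger uniform requirement. Tree augmentation cannot yield 2, since its gap was recently shown to be below 2 [5]. Our bounds already give $\frac53$ at $k=4$. By contrast, the known guarantees for uniform connectivity are better for even $k$ than for odd $k$, both when edges may be duplicated [6] and when some connectivity may be lost [10,13].

In Section 3 we show that, among half-integral points, our examples are close to the worst possible.

**Theorem 1.3.** *Let $k\ge 2$ be even, and let $x$ be a half-integral feasible solution of (LP) for an instance whose requirements are even and at most $k$. A Steiner network of cost at most $\left(2-\frac{2^{-k/2}}{12k}\right)c(x)$ can be found in polynomial time. If all requirements lie in $\{0,k\}$, the factor $2-\frac1{6k^3}$ is also attained.*

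Half-integral rounding below 2 was known for tree augmentation, with factor $\frac43$ by Cheriyan, Jordán and Ravi [3], and for $r\equiv2$, with factor $\frac53$ by Azevedo [1] (see also [8]). Those factors are much better than ours in their settings. Theorem 1.3 allows arbitrary even pairwise requirements.

Define the *half-integral gap* of a class of instances as the supremum of $\mathrm{OPT}/c(x)$ over its instances and their half-integral feasible solutions $x$. For even requirements at most $k$, Theorems 1.1 and 1.3 show that it equals $2-2^{-k/2-O(\log k)}$. We also obtain a classification.

**Corollary 1.4.** *Let $\mathcal R$ be a nonempty set of positive integers. The half-integral gap for requirements in $\mathcal R\cup\{0\}$ equals 2 if and only if $\mathcal R$ is infinite or contains an odd number.*

Our upper bounds apply only to half-integral points, so they do not determine the full integrality gap for fixed even $k$. Our lower bounds use non-uniform requirements and give nothing new for $k$-edge-connected spanning subgraphs.

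The proofs rest on one parameter, the size of a largest *ring*: a set of $\frac12$-edges every two of which are the only fractional edges of some tight cut. We show that rings govern the gap at a half-integral point, and that for even requirements at most $k$ the largest possible ring has size $\Theta(2^{k/2})$. Rounding by coloring the $\frac12$-edges goes back to [3]. Running Jain's algorithm with preselected free edges is a standard device, used for instance in [8].

**Notation.** We write $\delta(S)$ for the set of edges with exactly one end in $S\subseteq V$. For $J\subseteq E$, we write $x(J)$ and $c(J)$ for the sums of $x$ and $c$ over $J$, and we put $c(x)=\sum_e c_ex_e$. A vector is *half-integral* if its entries lie in $\{0,\frac12,1\}$. Edges of value 0 are always deleted.

## 2. The SNDP with even requirements

Let $f(S)=\max\{r_{uv}: u\in S,\ v\notin S\}$, with $f(\emptyset)=f(V)=0$. The relaxation is

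$$
\begin{array}{lll}
\text{(LP)}\quad \text{minimize} & c(x)&\\
\phantom{\text{(LP)}\quad}\text{subject to} & x(\delta(S))\ge f(S) & \forall\, S\subseteq V\\
& 0\le x_e\le 1 & \forall\, e\in E.
\end{array}
$$

Fix a feasible $x\in\{\frac12,1\}^E$. Let $F$ be its set of 1-edges and $H$ its set of *half-edges*, and put $d(S)=|\delta(S)\cap F|$. A set $S$ is *tight* if $x(\delta(S))=f(S)$. Two half-edges $e,g$ *conflict* if $\delta(S)\cap H=\{e,g\}$ for some tight $S$; in that case $d(S)=f(S)-1$. A *ring* is a set of pairwise conflicting half-edges. Let $\omega(x)$ be the largest size of a ring, with $\omega(x)=1$ if $H=\emptyset$.

Together with the lemma after it, the next theorem gives Theorems 1.1 and 1.2.

**Theorem 2.1.** *Let $k\ge2$ be even. Each of the following classes contains an instance on a simple planar graph with a feasible $x\in\{\frac12,1\}^E$ whose half-edges form a ring of size $m$.*

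A. *Instances with all requirements in $\{2,4,\dots,k\}$, where $m=3\cdot2^{k/2-1}$ and $|V|=2m-2$.*

B. *Instances with all requirements in $\{0,k\}$, where $m=3k/2$.*

**Lemma 2.2.** *Let $R$ be a ring of size $m\ge3$. Give cost 1 to the edges of $R$ and cost 0 to all others. Then $x$ is optimal for (LP), and the integrality gap is at least $2-2/m$. If $R=H$, then $x$ is an extreme point.*

**Proof.** Let $y$ be feasible. For distinct $e,g\in R$, the tight set defining their conflict gives $y_e+y_g\ge f(S)-d(S)=1$. Summing over all pairs gives $y(R)\ge m/2=x(R)$. If $y$ is integral, it vanishes on at most one edge of $R$, so it costs at least $m-1$.

The valid inequalities $y_e+y_g\ge1$ on $R$ and $y_e\le1$ on $F$ all hold with equality at $x$. If $R=H$, these equalities have a unique solution, since $m\ge3$. □

**Proof of Theorem 2.1 (A).** Put $\ell=k/2$ and place the elements of $\mathbb Z_m$ around a circle. For $1\le h\le\ell$, let $V_h$ be the set of multiples of $2^{h-1}$, and let $C_h$ be the cycle through $V_h$ in circular order.

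These cycles triangulate the polygon $C_1$. The triangles are $C_\ell$ and, for each $h<\ell$ and $v\in V_h\setminus V_{h+1}$, the triangle $\{v-2^{h-1},v,v+2^{h-1}\}$. There are $m-2$ triangles. An edge of $C_1$ lies in one of them, and an edge of $C_h$ with $h\ge2$ lies in two.

The graph $G$ consists of $C_1$, whose edges are the half-edges, and one *hub* inside each triangle, joined to its three corners by 1-edges. The cycles $C_2,\dots,C_\ell$ are not part of $G$. Thus $G$ is simple and planar, with $2m-2$ vertices. Put $\tau(v)=2\max\{h:v\in V_h\}$ for $v\in\mathbb Z_m$, and $\tau(z)=2$ for each hub $z$. Let
$$r_{uv}=\min\{\tau(u),\tau(v)\}.$$

Fix $I\subseteq\mathbb Z_m$, and consider the sets $S$ with $S\cap\mathbb Z_m=I$. The value $x(\delta(S))$ is smallest when each hub is on the same side as the majority of its corners. The hub then contributes 1 if $I$ splits its triangle, and 0 otherwise. This is half the number of sides of the triangle cut by $I$ (the usual star–triangle exchange). Writing $n_h$ for the number of edges of $C_h$ cut by $I$, we obtain
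$$
\min_{S\cap\mathbb Z_m=I}x(\delta(S))=\frac{n_1}2+\frac12\Big(n_1+2\sum_{h\ge2}n_h\Big)=\sum_{h=1}^{\ell}n_h. \tag{1}
$$

Suppose that $\emptyset\ne I\ne\mathbb Z_m$, and let $j$ be the largest index such that $I$ splits $V_j$. Then $f(S)=2j$. Also $n_h\ge2$ for $h\le j$ and $n_h=0$ for $h>j$, so (1) gives $x(\delta(S))\ge f(S)$. Any other nonempty proper set $S$ separates a hub from all of $\mathbb Z_m$, and then $x(\delta(S))\ge3>f(S)$. Hence $x$ is feasible.

If $I$ is an arc of the circle, then $n_h=2$ for all $h\le j$, so a set attaining the minimum in (1) is tight. Every two edges of $C_1$ bound an arc. Therefore they conflict. □

**Proof of Theorem 2.1 (B).** Put $p=k/2$. Take three *corners* and a hub joined to each corner by a 1-edge. Connect each of the three consecutive pairs of corners by a separate copy of the following *branch*.

A branch has a path $v_0v_1\cdots v_p$ of half-edges, where $v_0$ and $v_p$ are its corners. For $1\le i<p$, it also has a vertex $z_i$ with

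- one 1-edge to $v_0$;
- $k-i$ parallel 1-edges to $v_i$;
- $i$ parallel 1-edges to $v_{i+1}$.

The requirement is $k$ between any two corners, and between $v_i$ and $z_i$ in each branch. All other requirements are 0. Drawing $z_i$ inside the triangle $v_0v_iv_{i+1}$ shows that the graph is planar. It has $3p$ half-edges.

We prove feasibility by exhibiting flows with capacities $x$. First, for $1\le j\le p$, the part of a branch on $v_0,\dots,v_j,z_1,\dots,z_{j-1}$ carries $j-\frac12$ units between $v_j$ and $v_0$. For $j=1$, use the half-edge. For the step from $j<p$ to $j+1$, let $v_{j+1}$ send $\frac12$ to $v_j$ and $j$ to $z_j$. The vertex $z_j$ passes 1 to $v_0$ and $j-1\le k-j$ to $v_j$. Now $v_j$ has $j-\frac12$ units, which it forwards by induction.

Between two corners, send $p-\frac12$ units through their common branch, $p-\frac12$ through the other two branches in series, and 1 through the hub. The total is $k$.

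From $v_i$ to $z_i$, send $k-i$ units directly. Send $i-\frac12$ units to $v_0$ as above, then to $v_p$ through the other two branches, and then along $v_p,z_{p-1},v_{p-1},\dots,v_{i+1}$. Each bundle of parallel edges on this last path has more than $i$ edges. Send another $\frac12$ along the half-edge $v_iv_{i+1}$. The $i$ units now at $v_{i+1}$ go directly to $z_i$. The total is again $k$, so $x$ is feasible.

Next consider two half-edges $v_{a-1}v_a$ and $v_iv_{i+1}$ of one branch, with $1\le a\le i<p$. They are the only half-edges leaving
$$S=\{v_a,\dots,v_i\}\cup\{z_a,\dots,z_{i-1}\}.$$
This set separates $v_i$ from $z_i$, and $d(S)=(a-1)+(i-a)+(k-i)=k-1$. Thus it is tight.

Finally, for $1\le a\le p$, the set $\{v_a,\dots,v_p\}\cup\{z_a,\dots,z_{p-1}\}$ splits a branch between its two corners. Within the branch it cuts the half-edge $v_{a-1}v_a$ and exactly $(a-1)+(p-a)=p-1$ 1-edges. Given half-edges in two different branches, split both branches in this way, and let $S$ be the union of the two sides containing their common corner. Counting one edge to the hub, $d(S)=2(p-1)+1=k-1$. As $S$ separates two corners, it is tight.

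So all half-edges conflict. Subdividing every 1-edge into two 1-edges makes the graph simple and preserves feasibility and all conflicts. □

## 3. Half-integral solutions of the SNDP

In this section we prove the following theorem, from which Theorem 1.3 is immediate. Part A needs no parity assumption. With Lemma 2.2, it shows that the worst rounding ratio at $x$ lies between $2-2/\omega(x)$ and $2-1/(3k\,\omega(x))$ whenever $\omega(x)\ge3$.

**Theorem 3.1.** *Let $x\in\{\frac12,1\}^E$ be feasible for an instance with all requirements at most $k$, where $k\ge1$ is an integer.*

A. *A Steiner network of cost at most $\left(2-\frac1{3k\,\omega(x)}\right)c(x)$ can be found in polynomial time.*

B. *If $k$ and all requirements are even, then $\omega(x)\le4\cdot2^{k/2}$. If moreover all requirements lie in $\{0,k\}$, then $\omega(x)\le2k^2$.*

We use two published results. The first is Jain's theorem, applied with the costs of $J$ set to zero.

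**Lemma 3.2** ([9]). *Let $y$ be feasible for (LP) and let $J\subseteq E$. In polynomial time one can find $J'\subseteq E\setminus J$ such that $J\cup J'$ is a Steiner network and $c(J')\le2\sum_{e\notin J}c_ey_e$.*

The second is the odd-vertex pairing theorem of Nash-Williams.

**Lemma 3.3** ([12]). *For every multigraph $\Gamma$, there is a perfect matching $M$ on its odd-degree vertices, consisting of new edges, such that every nonempty proper vertex set $S$ satisfies*
$$|\delta_M(S)|\le|\delta_\Gamma(S)|-2\lfloor \kappa(S)/2\rfloor.$$
*Here $\kappa(S)$ is the largest edge-connectivity in $\Gamma$ between a vertex in $S$ and a vertex outside $S$.*

We also use the standard cut inequalities
$$d(S\cap T)+d(S\cup T)\le d(S)+d(T),\tag{2}$$
$$d(S\setminus T)+d(T\setminus S)\le d(S)+d(T),\tag{3}$$
and the congruence $d(S\triangle T)\equiv d(S)+d(T)\pmod 2$.

Apply Lemma 3.3 to the multigraph with $2x_e$ copies of each edge $e$. A tight set has $|\delta_\Gamma(S)|=2f(S)\le\kappa(S)$, so no edge of $M$ leaves it. The graph $H^+=(V,H\cup M)$ has only even degrees. Write $\partial S$ for the set of edges of $H^+$ leaving $S$.

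Call two edges $e,g$ of $H^+$ *equivalent* if $e=g$ or $\partial S=\{e,g\}$ for some $S$. Taking symmetric differences shows that this is an equivalence relation. Conflicting edges are equivalent.

Let $Q$ be a class with at least two edges. A cycle of $H^+$ meets every $\partial S$ evenly, so it contains all of $Q$ or none of it. Since all degrees are even, some cycle contains $Q$, and it orders $Q$ cyclically. The $|Q|$ paths left by deleting $Q$ from this cycle lie in distinct components of $H^+-Q$; otherwise some cycle would contain only part of $Q$. We call these components *beads*.

A set $S$ is *admissible* if it is a union of components of $H^+-Q$, and its *trace* is the set of beads it contains. Then $\partial S$ consists of the edges of $Q$ with exactly one of their two beads in the trace. In particular, a tight set defining a conflict between $e,g\in Q$ is admissible, and its trace is one of the two arcs of beads between $e$ and $g$. Its complement is also tight.

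**Lemma 3.4.** *In polynomial time, $H$ can be partitioned into at most $2\omega(x)$ sets, none containing a conflicting pair.*

**Proof.** Let $e_1,e_2,e_3,e_4$ occur in this cyclic order in a class. Suppose that $e_1,e_3$ conflict through $S$, and $e_2,e_4$ conflict through $T$. We may take the traces to run from $e_1$ to $e_3$ and from $e_2$ to $e_4$.

Since $f$ is weakly supermodular, the usual uncrossing argument [9] shows that $S\cap T$ and $S\cup T$ are tight, or $S\setminus T$ and $T\setminus S$ are tight. In the first case, $\{e_2,e_3\}$ and $\{e_1,e_4\}$ are conflicts. In the second, $\{e_1,e_2\}$ and $\{e_3,e_4\}$ are conflicts. In either case,

$$\text{each of } e_2,e_4 \text{ conflicts with } e_1 \text{ or } e_3. \tag{4}$$

Form the *conflict graph* on vertex set $H$. Each of its nontrivial components lies in one class. Choose a root in such a component, order the class linearly starting at the root, and divide the component into layers by distance from the root.

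Let $a<b<a'$ lie in one layer, with $a,a'$ conflicting. A shortest path from $b$ to the root avoids $a$ and $a'$. It therefore contains a step $b'b''$ towards the root, with $b'$ between $a$ and $a'$ and $b''$ outside this interval. By (4), both $b'$ and $b''$ conflict with $a$ or $a'$. Thus $b''$ is at most one layer closer to the root than $b$, which forces $b'=b$. Hence $b$ conflicts with $a$ or $a'$.

It follows that, within a layer, the relation "$a<b$ and $a,b$ do not conflict" is transitive. Its antichains are rings. By Dilworth's theorem, the layer can be colored with $\omega(x)$ colors. Using one palette for even layers and another for odd layers gives $2\omega(x)$ colors.

For the running time, note that $e,g$ conflict exactly when some cut containing no other half-edge has fewer 1-edges than its requirement. This is tested by minimum cut computations after contracting $H\setminus\{e,g\}$. Each layer is the complement of a comparability graph, so it can be optimally colored in polynomial time [7]. □

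**Proof of Theorem 3.1 (A).** Write $\omega=\omega(x)$. Let $y$ equal 1 on $F$ and $\frac12(1-\frac1k)$ on $H$. A set $S$ with $\rho=f(S)-d(S)>0$ is left by at least $2\rho$ half-edges. Since $\rho\le k$,
$$y(\delta(S))\ge d(S)+\rho-\rho/k\ge f(S)-1.$$
So $y$ is feasible for the requirements $\max\{r_{uv}-1,0\}$. Lemma 3.2 gives $U\subseteq H$ with $c(U)\le(1-\frac1k)c(H)$ such that $F\cup U$ has at least $f(S)-1$ edges in every cut $\delta(S)$.

By Lemma 3.4, we can find a conflict-free set $D\subseteq H\setminus U$ with
$$c(D)\ge\frac{c(H\setminus U)}{2\omega}\ge\frac{c(H)}{2k\omega}.$$

Let $y'$ equal $\frac13$ on $D$ and 1 elsewhere. We claim that $y'$ is feasible for the original requirements. Suppose that $\delta(S)$ has fewer than $f(S)$ edges outside $D$. Since $F\cup U\subseteq E\setminus D$, it has exactly $f(S)-1$ of them. Feasibility of $x$ gives
$$|\delta(S)\cap D|\ge2+|\delta(S)\cap(H\setminus D)|.$$
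If the left side were 2, then $S$ would be tight and would define a conflict inside $D$. So it is at least 3, proving the claim.

Apply Lemma 3.2 to $y'$ with $J=E\setminus D$. The resulting Steiner network costs at most
$$c(E)-\frac{c(D)}3\le c(F)+\Big(1-\frac1{6k\omega}\Big)c(H)\le\Big(2-\frac1{3k\omega}\Big)c(x).\qquad\square$$

We now bound the size of a ring. From here on, $k$ and all requirements are even. Fix a ring $e_0,e_1,\dots,e_m$ with $m\ge1$, listed in the cyclic order of its class.

For $0\le i<j\le m$, an *$(i,j)$-set* is an admissible set whose trace is the arc running forward from $e_i$ to $e_j$. An admissible set with empty trace is *null*. If $X$ separates vertices $s$ and $t$, feasibility gives
$$
d(X)\ge r_{st}-1\ \text{ if $X$ is an $(i,j)$-set},\qquad d(X)\ge r_{st}\ \text{ if $X$ is null}. \tag{5}
$$

A *witness* for an $(i,j)$-set $S$ is a pair $s\in S$, $t\notin S$ with $d(S)=r_{st}-1$. Since $e_i$ and $e_j$ conflict, some $(i,j)$-set has a witness. Its $d$-value is odd and at most $k-1$.

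For $1\le j\le m$, let $\lambda_j\le k-1$ be the least $d$-value of a $(0,j)$-set. A $(0,j)$-set attaining it is a *$j$-minimizer*. By (2), if $i\le j$, then the intersection of an $i$-minimizer and a $j$-minimizer is an $i$-minimizer, and their union is a $j$-minimizer.

**Lemma 3.5.** *Let $1\le i<l\le m$, let $S$ be an $(i,l)$-set with witness $(s,t)$, and let $Y$ be a $(0,j)$-set with $i\le j\le l$. Then $S\cup Y$ is a $(0,l)$-set, $Y\setminus S$ is a $(0,i)$-set, and the following hold.*

1. *If $s\in Y$, then $d(S\cup Y)\le d(Y)$, strictly if $j=i$.*
2. *If $s\notin Y$, then $d(Y\setminus S)\le d(Y)$, strictly if $j=l$.*
3. *$d(S\cap Y)\le d(S)+d(Y)-\lambda_l$ and $d(S\setminus Y)\le d(S)+d(Y)-\lambda_i$.*

**Proof.** The first assertion follows by inspecting traces. If $s\in Y$, then $S\cap Y$ separates $s$ from $t$. It is an $(i,j)$-set if $j>i$, and is null if $j=i$. By (5), $d(S\cap Y)\ge d(S)$, strictly in the null case. Now (2) gives part 1. Part 2 follows in the same way from (3), using $S\setminus Y$. Part 3 follows from (2), (3) and the definitions of $\lambda_l$ and $\lambda_i$. □

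Taking $Y$ to be a $j$-minimizer in parts 1 and 2 gives
$$\lambda_j\ge\min\{\lambda_i,\lambda_l\}\qquad\text{for } i<j<l. \tag{6}$$

A *plateau* is an interval $[i,l]$ of indices on which $\lambda_j$ has a constant value $\lambda$. Its *width* is
$$w(i,l)=\min\big\{\tfrac12d(Y'\setminus Y):\ Y\subseteq Y',\ Y\text{ an $i$-minimizer},\ Y'\text{ an $l$-minimizer}\big\}.$$

Write $d(A,B)$ for the number of 1-edges between disjoint sets $A$ and $B$. If $Y\subseteq Y'$, $d(Y)=d(Y')=\lambda$ and $X=Y'\setminus Y$, counting edges gives
$$
\tfrac12d(X)=d(X,Y)=d(X,V\setminus Y')=\lambda-d(Y,V\setminus Y'). \tag{7}
$$
In particular $d(X)$ is even, and widths are non-negative integers. The next lemma is the step that uses the parity of the requirements.

**Lemma 3.6.** *Let $[i,l]$ be a plateau with $i<l$. There are an index $j$ with $i\le j<l$ and a positive requirement $r$ of the instance such that $w_1=w(i,j)$ and $w_2=w(j+1,l)$ are both at most $r/2-1$, and*
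$$w(i,l)\ge r/2\qquad\text{or}\qquad w(i,l)\ge w_1+w_2+1.$$

**Proof.** Let $\lambda$ be the value on the plateau, and choose $Y_i\subseteq Y_l$ attaining $w(i,l)$. Extend them to a chain $Y_i\subseteq Y_{i+1}\subseteq\dots\subseteq Y_l$ of minimizers: for $i<h<l$, take any $h$-minimizer $Z$ and put $Y_h=(Z\cup Y_{h-1})\cap Y_l$.

Let $S$ be an $(i,l)$-set with witness $(s,t)$, and put $r=r_{st}$. As $\lambda_i=\lambda_l$, the strict cases of Lemma 3.5 show that $s\notin Y_i$ and $s\in Y_l$. Replace $S$ by $S\setminus Y_i$, and then by its intersection with $Y_l$. By Lemma 3.5(3) and (5), each step yields an $(i,l)$-set with the same witness. So we may assume that $S\subseteq Y_l\setminus Y_i$.

Choose $j$ with $s\in Y_{j+1}\setminus Y_j$, and define
$$P=Y_j\setminus S,\qquad P'=Y_{j+1}\cup S,\qquad A=S\cap Y_j,\qquad B=S\setminus Y_{j+1}.$$
By Lemma 3.5, $P$ is an $i$-minimizer and $P'$ is an $l$-minimizer. Since $A=Y_j\setminus P$ and $B=P'\setminus Y_{j+1}$, we have
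$$w_1\le\tfrac12 d(A),\qquad w_2\le\tfrac12 d(B).$$
Lemma 3.5(3) gives $d(A),d(B)\le r-1$. Both numbers are even by (7), and $r$ is even. Hence $w_1,w_2\le r/2-1$.

Let $X=P'\setminus P$. This is an $(i,l)$-set containing $S$, and $d(X)$ is even. Since $Y_i\subseteq P\subseteq P'\subseteq Y_l$, the last expression in (7) gives $\frac12d(X)\le w(i,l)$. There are two cases.

- *Suppose $t\notin X$.* Then $d(X)\ge r-1$ by (5), and so $d(X)\ge r$ by parity. Thus $w(i,l)\ge r/2$.

- *Suppose $t\in X$.* The null set $N=X\setminus S$ separates $t$ from $s$, so $d(N)\ge r$. Also $d(N)\equiv d(X)+d(S)$ is odd, so $d(N)\ge r+1$. The sets $A,B$ are disjoint subsets of $S$, and (7) gives
$$d(S,V\setminus X)\ge d(A,P)+d(B,V\setminus P')=\tfrac12d(A)+\tfrac12d(B)\ge w_1+w_2.$$
Therefore
$$r+1\le d(N)=d(X)+d(S)-2\,d(S,V\setminus X)\le2w(i,l)+r-1-2(w_1+w_2).$$
This gives $w(i,l)\ge w_1+w_2+1$. □

**Proof of Theorem 3.1 (B).** In both alternatives of Lemma 3.6, the two parts have smaller width than the whole. By induction, a plateau of width $w$ has at most $2^w$ indices.

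Call the instance *single-valued* if all requirements lie in $\{0,k\}$. Then $r=k$ in Lemma 3.6, so the second alternative holds whenever $w<k/2$. By induction, a plateau of width $w<k/2$ then has at most $w+1$ indices.

Every plateau with at least two indices splits into two plateaus of width at most $k/2-1$. Thus every plateau has at most $2^{k/2}$ indices, and at most $k$ in the single-valued case.

Choose $q$ maximizing $\lambda_q$. By (6), the sequence $\lambda_j$ is nondecreasing up to $q$ and nonincreasing after $q$. So the indices of maximum value form one plateau. For each $\Delta\in\{1,\dots,k-1\}$, the indices of value $\lambda_q-\Delta$ form at most one plateau on each side of $q$. We claim that such a plateau $[i,l]$ satisfies
$$2w(i,l)\le k-1-\Delta. \tag{8}$$

- *Suppose $l<q$.* Take an $(i,q)$-set $S$ with witness $(s,t)$, and an $l$-minimizer $Y$. As $\lambda_q>d(Y)$, Lemma 3.5(1) shows that $s\notin Y$. By part 2, $Y\setminus S$ is an $i$-minimizer. By part 3, $2w(i,l)\le d(S\cap Y)\le k-1-\Delta$.

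- *Suppose $i>q$.* Take a $(q,l)$-set $S$ with witness $(s,t)$, and an $i$-minimizer $Y$. Now Lemma 3.5(2) shows that $s\in Y$. By part 1, $S\cup Y$ is an $l$-minimizer. By part 3, $2w(i,l)\le d(S\setminus Y)\le k-1-\Delta$.

This proves (8). Counting $e_0$, the top plateau and the lower plateaus, we obtain
$$m+1\le1+2^{k/2}+2\sum_{h=0}^{k-2}2^{\lfloor h/2\rfloor}=4\cdot2^{k/2}-3.$$
In the single-valued case, the same count gives
$$m+1\le1+k+2\sum_{h=0}^{k-2}\big(\lfloor h/2\rfloor+1\big)=1+k+\frac{k^2}2\le2k^2.\qquad\square$$

**Proof of Corollary 1.4.** The gap is at most 2 by [9]. Suppose that $\mathcal R$ contains an odd number $\rho$. Take a cycle of $m$ half-edges, add $(\rho-1)/2$ parallel 1-edges to each, and let $r\equiv\rho$. This point is feasible and its half-edges form a ring, so Lemma 2.2 gives gap 2 as $m\to\infty$.

Otherwise all members of $\mathcal R$ are even. If $\mathcal R$ is infinite, Theorem 1.2 gives gap 2. If it is finite, Theorem 1.3 bounds the gap away from 2. □

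**Remark.** Theorem 1.3 does not extend to the element-connectivity SNDP, also treated in [11]. Take a cycle of $m$ terminals with unit-cost half-edges. Join one non-terminal to all of them by free 1-edges, and require connectivity 2 between all terminals. This point satisfies the set-pair relaxation and costs $m/2$. An integral solution must connect the terminals after the non-terminal is deleted, so it costs at least $m-1$. Thus for element connectivity the half-integral gap is already 2 at $k=2$.
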